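# Approximate Exploratory Bi-factor Analysis: Sharp Thresholds for the Relaxed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a bi-factor model, each observed variable loads on a general factor and on one of $G$ group factors. Qiao, Chen and Ying (2025) encode this by setting the product of any two group loadings of a variable to zero. When the exact model fits poorly, they suggest bounding these products by a tolerance $\epsilon$. We ask how large $\epsilon$ can be before the relaxed model excludes nothing, in that it coincides with the unrestricted model with $G+1$ factors. For $J$ standardised variables with $J/G\to\infty$ and $\log J=o(G)$, the critical tolerance is
$$(1+o(1))\,\frac{\min\{2\log(J/G),\ \log J\}}{G}.$$
The two branches meet at $J=G^2$ and are attained by different rotations. We also find the order of the critical tolerance for all $J\ge 2G+3$, from orthogonal to freely correlated group factors. In the other direction, a tolerance below a constant multiple of $1/G$ forces every feasible solution to reveal the groups of a regular bi-factor model. With groups of bounded size, only a constant factor separates exact recovery of the groups from a model with no content.

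**Keywords:** Bi-factor model, cross-loadings, oblique rotation, discrepancy, identifiability

## 1 Introduction

The bi-factor model goes back to Holzinger and Swineford (1937). It explains the correlations among $J$ variables by a general factor and $G$ group factors, each attached to one cluster of variables. Fang et al. (2021) studied its identifiability for given clusters. Unknown clusters may be sought by rotation (Jennrich and Bentler, 2011, 2012), or by the constrained optimisation of Qiao et al. (2025), in which products of group loadings are required to vanish.

Exact zeros are often unrealistic. Qiao et al. close their paper by proposing to bound the products by a tuning parameter $\epsilon$, which should trade fit against closeness to a bi-factor structure. They leave this model unanalysed. However, a product can be small without either loading being near zero: spreading a variable evenly over the group factors makes all its products of order $1/G$. This raises the question of where the relaxed constraints stop restricting the covariance matrix at all. The flexibility of the exact model has been a concern (Bonifay and Cai, 2017), but we know of no result for the relaxed one.

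The closest mathematical work is in discrepancy theory. Spencer (1985) and Gluskin (1989) showed that a well-chosen vector can beat a random one at being nearly orthogonal to many given vectors. Jones and McPartlon (2019) obtained the sharp bound $\sqrt{2\log(J/G)/G}$ for one unit vector against $J$ unit vectors in $\mathbb R^G$. Kashin's representations flatten all vectors, but use a redundant system (Lyubarskii and Vershynin, 2010). Uniformly bounded orthonormal systems are constructed by Marzo and Ortega-Cerdà (2015), and related flattening problems are treated in two recent preprints (arXiv:2612.40884; arXiv:2612.49548). All these works concern the size of single coordinates. We need a whole basis, for arbitrary vectors, with the sharp constant. For $J>G^2$ we also need a bound on products that no bound on single coordinates can give.

This paper makes three contributions. First, we determine the critical tolerance asymptotically, including its constant and a change of regime at $J=G^2$. Second, we determine its order for all $J\ge2G+3$ under any bound on the eigenvalues of the factor correlation matrix. When $J$ is proportional to $G$, allowing correlated group factors lowers it by a factor of order $\log G$. Third, we show that sufficiently small tolerances identify the groups, and that the order $1/G$ in this result is best possible.

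Section 2 states the results, Section 3 gives an example, and Section 4 discusses implications and limitations. All proofs are in the appendix.

## 2 Bi-factor Analysis under Relaxed Constraints

### 2.1 The Relaxed Model and Its Critical Tolerance

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_k$ is a standard basis vector. The letters $c$ and $C$ denote positive absolute constants.

Since the size of a loading depends on the scale of its variable, we standardise the variables. Let $\mathcal F$ be the set of correlation matrices
$$\Sigma=LL^\top+\Psi,\qquad L\in\mathbb R^{J\times(G+1)},$$
with $\Psi$ diagonal and positive definite. This is the unrestricted factor model. The rows $v_1,\dots,v_J$ of $L$ have norm less than one.

Let $\mathcal M_\epsilon$ consist of those $\Sigma\in\mathcal F$ that can be written as $\Lambda\Phi\Lambda^\top$ plus a diagonal matrix, subject to two requirements. The matrix $\Phi$ is a positive definite correlation matrix of order $G+1$, with $\phi_{1k}=0$ for $k\ne1$. The loadings satisfy
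$$|\lambda_{jk}\lambda_{jk'}|\le\epsilon,\qquad j=1,\dots,J,\quad 2\le k<k'\le G+1. \tag{1}$$
The exact bi-factor model is $\mathcal M_0$. Define the *critical tolerance*
$$\epsilon^*(J,G)=\inf\{\epsilon:\mathcal M_\epsilon=\mathcal F\}.$$
Above this value, the relaxed model fits every data set exactly as well as exploratory factor analysis, whatever the fit function.

For $1\le\tau<\infty$, define $\epsilon^*_\tau$ in the same way, with the eigenvalues of $\Phi$ confined to $[1/\tau,\tau]$. Set $\epsilon^*_\infty=\epsilon^*$. The case $\tau=1$ corresponds to orthogonal factors.

**Theorem 1.** *If $J/G\to\infty$ and $\log J=o(G)$, then*
$$\epsilon^*(J,G)=(1+o(1))\,\frac{\min\{2\log(J/G),\ \log J\}}{G}.$$

**Theorem 2.** *For all $G\ge2$, $J\ge2G+3$ and $1\le\tau\le\infty$,*
$$c\,\Delta\le\epsilon^*_\tau(J,G)\le C\,\Delta,\qquad \Delta=\min\Big\{1,\ \frac{\log(J/G)+\tau^{-1}\log G}{G}\Big\}.$$

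The proofs are given in Appendices A.4 and A.5.

**Remark 1.** The upper bounds keep $\Psi$ fixed and hold for any prescribed direction of the general factor. Above the threshold, the constraints therefore say nothing about the general factor either. The lower bound in Theorem 1 is attained by Gaussian random loadings with probability tending to one.

**Remark 2.** A random orthogonal rotation gives $\epsilon^*_1\le\log(2JG^2)/G$. For $J=G^\alpha$ with $\alpha>1$, this is about $(\alpha+2)(\log G)/G$. Theorem 1 replaces $\alpha+2$ by $\min\{2\alpha-2,\alpha\}$.

### 2.2 Two Rotations

The upper bounds come from two results on arbitrary vectors $v_1,\dots,v_J$ in the unit ball of $\mathbb R^G$. For a basis $t_1,\dots,t_G$, write $v_j=\sum_k\gamma_{jk}t_k$.

**Proposition 1.** *For each $\eta\in(0,1/2]$ there is a constant $C_\eta$ with the following property. If $J\ge G\ge C_\eta$ and $1\le\theta\le\log G$, there is a basis of unit vectors whose Gram matrix has eigenvalues in $[1-\eta,(1+\eta)\theta]$, and for which*
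$$\max_{j,k}|\gamma_{jk}|\le\frac{1+\eta}{\sqrt G}\Big(\sqrt{2\log(J/G)}+\sqrt{2\theta^{-1}\log J}+C_\eta\Big).$$

**Proposition 2.** *Fix $\eta>0$ and $\alpha>1$. If $G$ is large enough and $G\le J\le G^\alpha$, there is a basis of unit vectors for which*
$$\max_j\max_{k\ne l}\big(|\gamma_{jk}|+|\gamma_{jl}|\big)\le(2+\eta)\sqrt{(\log J)/G}.$$

The proofs are given in Appendices A.2 and A.3.

**Remark 3.** The first rotation makes every group loading small, and is optimal for $J\le G^2$. The second allows a variable one larger loading when its others are correspondingly smaller. Counting explains the transition. A rotation has about $G^2$ degrees of freedom. They can be spent on $JG$ single loadings, which gives $2\log(JG/G^2)$, or on $JG^2$ pairs of loadings, which gives $\log(JG^2/G^2)$.

### 2.3 Recovering the Groups

Let $(\Lambda^*,\Phi^*)$ be an exact bi-factor model with groups $\mathcal B_1^*,\dots,\mathcal B_G^*$, where $G\ge2$. Let $a_j$ and $b_j$ be the general and group loadings of variable $j$, so that $a_j^2+b_j^2\le1$. Let $\phi$ be the smallest eigenvalue of $\Phi^*$, and put
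$$b=\min_j|b_j|,\qquad \kappa=\min_g\ \min_{x,y}\ \max_{j\in\mathcal B_g^*}|(a_jx_1+b_jx_2)(a_jy_1+b_jy_2)|,$$
where $x$ and $y$ range over unit vectors in $\mathbb R^2$.

**Condition 1.** $b>0$, and each group has three variables whose vectors $(a_j,b_j)$ are pairwise non-proportional.

**Condition 2.** Each row of $L$ is within distance $\rho$ of the corresponding row of $\Lambda^*(\Phi^*)^{1/2}$.

Condition 1 gives $\kappa>0$, because a product of two nonzero linear forms on the plane vanishes on at most two lines.

**Theorem 3.** *Suppose that Conditions 1 and 2 hold and that*
$$\zeta:=\sqrt{\epsilon/\kappa}+2\rho/\kappa\le\sqrt\phi\,\min\{(2G)^{-1/2},\,b/4\}.$$
*Let $(\Lambda,\Phi)$ meet the requirements of $\mathcal M_\epsilon$, with $\Lambda\Phi\Lambda^\top=LL^\top$. Then, after relabelling the group factors,*
$$|\lambda_{j,g+1}|\ge\frac{b\sqrt\phi}{3}\quad(j\in\mathcal B_g^*),\qquad |\lambda_{j,g+1}|\le\frac{3\epsilon}{b\sqrt\phi}<\frac{b\sqrt\phi}{10}\quad(j\notin\mathcal B_g^*).$$
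*In particular, assigning each variable to its largest absolute group loading recovers the groups.*

The proof is given in Appendix A.6.

**Remark 4.** Condition 2 allows for cross-loadings. It also allows for sampling error, when $LL^\top$ is the fitted common covariance matrix. At the population level, $\Lambda\Phi\Lambda^\top=LL^\top$ is automatic if $L$ meets the row-deletion condition of Anderson and Rubin (1956, Theorem 5.1).

## 3 An Example

Take an exact model with $\Phi^*=I$, and let $G$ be a power of two. Rotate the group factors by a Hadamard matrix divided by $\sqrt G$. Every group loading of variable $j$ now has absolute value $|b_j|/\sqrt G$. This solution is feasible for $\epsilon=\max_jb_j^2/G$, and none of its loadings is salient. Hence the order $1/G$ in Theorem 3 cannot be improved.

For instance, let $G=4$ and $b_j=0.5$. The rotated solution has all group loadings equal to $\pm0.25$, and is feasible at $\epsilon=0.0625$. This is exactly the tolerance needed to admit a cross-loading of $0.125$ beside a main loading of $0.5$.

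## 4 Discussions

The tolerance in (1) has to be read on the scale $1/G$. Suppose that $J/G$ is bounded and that $b$, $\kappa$ and $\phi$ are bounded away from zero. Then one multiple of $1/G$ guarantees recovery of the groups of an exact model, while a larger multiple admits every factor model. A good fit under (1) is thus not evidence of an approximate bi-factor structure unless $\epsilon$ is small on this scale. Moreover, the constraint that admits fixed cross-loadings becomes empty as $G$ grows.

Some questions remain open. The constants in Theorem 2 have not been optimised, so the result does not supply numerical cut-offs for small $G$. We have not determined the sharp constant for orthogonal factors, or the critical tolerance for $J<2G+3$.

## Appendix A Technical Proofs

### A.1 Preliminaries

**From bases to loadings.** Given $L$, choose a unit vector $t_0\in\mathbb R^{G+1}$ and a basis $t_1,\dots,t_G$ of $t_0^\perp$ consisting of unit vectors. Let $\Phi$ be the Gram matrix of $t_0,\dots,t_G$, and let $\Lambda$ hold the coordinates of the $v_j$. Then $\Lambda\Phi\Lambda^\top=LL^\top$. The group loadings are the coordinates of the projections of the $v_j$ onto $t_0^\perp$. Upper bounds therefore reduce to the setting of Section 2.2.

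Any orthonormal basis gives $\epsilon^*_1\le1/2$. For a Haar rotation with columns $u_k$, each $(u_k\pm u_l)/\sqrt2$ is uniform on the sphere. Its inner product with $v_j$ exceeds $x$ in absolute value with probability at most $2e^{-Gx^2/2}$. A union bound and the inequality $|st|\le(|s|+|t|)^2/4$ give
$$\epsilon^*_1\le\min\{1/2,\ \log(2JG^2)/G\}. \tag{2}$$

**From loadings to vectors.** Conversely, if $\Lambda\Phi\Lambda^\top=LL^\top$, then $\Lambda=LO\Phi^{-1/2}$ for an orthogonal $O$. Let $\Phi_0$ be the group block of $\Phi$. Then
$$\lambda_{j,k+1}=\langle v_j,w_k\rangle,\qquad\text{where }w_1,\dots,w_G\text{ have Gram matrix }\Phi_0^{-1}. \tag{3}$$
In particular, $\|w_k\|\ge1$.

Say that $L$ is in *general position* if any $G+1$ of its rows are independent. If also $J\ge2G+3$, deleting any row leaves two disjoint submatrices of rank $G+1$. By Anderson and Rubin (1956, Theorem 5.1), $\Sigma$ then determines $LL^\top$, so (3) holds for every representation of $\Sigma$.

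**Concentration.** If $G\ge3$, $U$ is Haar distributed on $SO(G)$, and $f$ is $M$-Lipschitz in Frobenius norm, then
$$\mathbb P\{f(U)>\mathbb Ef(U)+u\}\le e^{-cGu^2/M^2} \tag{4}$$
(Meckes, 2019, Theorem 5.17). Call a signed permutation matrix of determinant one a *relabelling*.

**Lemma 1.** *Let $\Omega\subset SO(G)$ be closed, invariant under right multiplication by relabellings, and of probability at least $3/4$. Let $f_1,\dots,f_G\ge0$ be $M$-Lipschitz on $\Omega$, with $\sum_kf_k^2\le a^2G$. Suppose that $f_k(UQ)=f_l(U)$ whenever $Q$ is a relabelling with $Qe_k=\pm e_l$. Then some $U\in\Omega$ has*
$$\max_kf_k(U)\le2a+CM\sqrt{(\log G)/G}.$$

*Proof.* By symmetry, $\mathbb E[f_k^2\mathbf 1_\Omega]\le a^2$. Hence $\Omega_k=\{U\in\Omega:f_k\le2a\}$ has probability at least $1/2$. Applying (4) to $\pm\operatorname{dist}(U,\Omega_k)$ shows that this distance exceeds $C\sqrt{(\log G)/G}$ with probability at most $1/(2G)$. So some $U\in\Omega$ is within this distance of every $\Omega_k$. ∎

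### A.2 Proof of Proposition 1

Let $\xi$ be a standard Gaussian vector in $\mathbb R^G$. We first move $\xi$ into a set of slabs while changing it little in every direction. The cosine weights below are the classical minimisers of Fisher information on an interval (see Huber, 1974).

**Lemma 2.** *Let $z_i$ be finitely many vectors in the unit ball, and let $s_i\ge1$ satisfy $3\sum_ie^{-s_i^2/2}z_iz_i^\top\preceq\delta I$. There is an odd map $F:\mathbb R^G\to\mathbb R^G$ such that $F$ and $D(x)=x-F(x)$ are 1-Lipschitz, and*
$$|\langle z_i,F(x)\rangle|\le s_i+\pi/2\ \text{ for all }i,x,\qquad \mathbb E\,D(\xi)D(\xi)^\top\preceq\delta I.$$

*Proof.* Put $\omega_i(u)=\cos^2((|u|-s_i)_+)$ for $|u|\le s_i+\pi/2$, and $\omega_i(u)=0$ otherwise. This function is even and log-concave, and has a Lipschitz derivative. For $\varphi_i=-\log\omega_i$, the product $\varphi_i''\omega_i$ equals $2$ on $s_i<|u|<s_i+\pi/2$ and equals $0$ on $|u|<s_i$. Let $X$ have density
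$$e^{-\Theta(x)}\propto e^{-\|x\|^2/2}\prod_i\omega_i(\langle z_i,x\rangle).$$

Fix $i$ with $z_i\ne0$. The density of $\langle z_i,X\rangle/\|z_i\|$ is proportional to $\omega_i(\|z_i\|u)h(u)e^{-u^2/2}$. Here $h$ is even and log-concave, since marginals preserve log-concavity (Prékopa, 1973). So $h$ is non-increasing in $|u|$. Comparing $h$ with its value at $s=s_i/\|z_i\|\ge s_i$ gives
$$\mathbb E\varphi_i''(\langle z_i,X\rangle)\le\frac{2\,\mathbb P(|\xi_1|>s)}{\mathbb P(|\xi_1|\le s)}\le3e^{-s_i^2/2}.$$

The density of $X$ has a Lipschitz gradient with Gaussian decay, so we may integrate by parts. For a unit vector $y$,
$$\mathbb E(\partial_y\Theta)^2=\mathbb E\,\partial_y^2\Theta\le1+\delta,\qquad\mathbb E[\langle y,X\rangle\,\partial_y\Theta]=1.$$
By Cauchy–Schwarz, $\mathbb E\langle y,X\rangle^2\ge1-\delta$.

Caffarelli (2000) proved that the optimal transport map from the standard Gaussian law to a law with a log-concave density relative to it is 1-Lipschitz. Let $F$ be this map for the law of $X$. It is the gradient of a convex function, it is odd by uniqueness, and it takes values in the support of $X$. Its derivative $H$ satisfies $0\preceq H\preceq I$ almost everywhere, so $D$ is also 1-Lipschitz. The Gaussian Poincaré inequality gives
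$$1-\delta\le\mathbb E\|Hy\|^2\le\mathbb E\,y^\top Hy,$$
and then
$$\mathbb E\langle y,D(\xi)\rangle^2\le\mathbb E\|(I-H)y\|^2\le1-\mathbb E\,y^\top Hy\le\delta.\qquad∎$$

**Lemma 3.** *Let $E$ have $G$ independent columns $d_k$, each distributed as $D(\xi)$ in Lemma 2, with $\delta<1$. Then $\mathbb E\|E\|\le\chi(\delta)\sqrt G$, for a universal function $\chi$ with $\chi(\delta)\to0$ as $\delta\to0$.*

*Proof.* Split a unit vector as $a'+a''$, where $\|a'\|_\infty\le\delta^{-1/4}G^{-1/2}$ and $a''$ has at most $s=\lfloor\sqrt\delta G\rfloor$ nonzero entries. Let $\sigma_k$ be independent random signs. Symmetrisation and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{\|y\|=1}\sum_k|\langle y,d_k\rangle|\le G\sqrt\delta+4\,\mathbb E\Big\|\sum_k\sigma_kd_k\Big\|\le5G\sqrt\delta.$$
Hence $\mathbb E\sup\|Ea'\|\le5\delta^{1/4}\sqrt G$.

Now suppose $s\ge1$. For a fixed unit vector $a$, the norm $\|Ea\|$ is a 1-Lipschitz function of the underlying Gaussian vectors, with mean at most $\sqrt{\delta G}$. Take $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. They have at most $(5eG/s)^s$ points in total. Gaussian concentration gives
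$$\mathbb E\sup\|Ea''\|\le2\sqrt{\delta G}+2\sqrt{2s\log(5eG/s)}.$$
Adding the two bounds proves the lemma. ∎

We now prove the proposition with $O(\eta)$ in place of $\eta$, which suffices. The number $\delta$ will depend only on $\eta$.

**Step 1: rescaling.** Put $B=\eta^2(G/J)\sum_jv_jv_j^\top$. Obtain $A$ from $I+B$ by reducing all eigenvalues above $\theta$ to $\theta$, and let $P$ project onto their eigenspaces. Then
$$I\preceq A\preceq\theta I,\qquad\operatorname{tr}(A-I)\le\eta^2G.$$
Write $A^{-1/2}v_j=q_j+\theta^{-1/2}p_j$, where $q_j=(I-P)A^{-1/2}v_j$ and $p_j=Pv_j$. These vectors lie in the unit ball, and
$$\sum_jq_jq_j^\top\preceq\eta^{-2}(J/G)I,\qquad\sum_jp_jp_j^\top\preceq JI.$$
Apply Lemma 2 to the $q_j$ with $s_i^2=2\log(6J/(G\eta^2\delta))$, together with the $p_j$ with $s_i^2=2\log(6J/\delta)$. The resulting map $F$ takes values in the symmetric convex set
$$K=\Big\{x:\max_j|\langle A^{-1/2}v_j,x\rangle|\le R\Big\},\qquad R=\sqrt{2\log(J/G)}+\sqrt{2\theta^{-1}\log J}+C_\eta.$$

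**Step 2: from Gaussian to orthogonal matrices.** We average over the radial part of a polar decomposition, as in Tropp (2012). Using narrow blocks preserves the constant.

Let $m=\lceil\eta G\rceil$, let $\Gamma$ be a $G\times m$ standard Gaussian matrix, and put $S=(\Gamma^\top\Gamma)^{1/2}$. Then
$$\mathbb ES=\mu I\ \text{ for some }\mu>0,\qquad\mathbb ES^2=GI,\qquad\mathbb E\operatorname{tr}S^4=Gm(G+m+1).$$
Hölder's inequality gives $\mu\ge G/\sqrt{G+m+1}\ge\sqrt G/(1+\eta)$ for large $G$.

Independently, let $\Pi$ be uniform among the $G\times m$ matrices whose columns are distinct standard basis vectors with arbitrary signs. Applying $F$ column by column, define
$$W(U)=\frac{G}{m\mu}\,\mathbb E_{\Pi,S}\big[F(U\Pi S)\Pi^\top\big],\qquad U\in SO(G).$$
This map has four properties.

- Column $k$ of $F(U\Pi S)\Pi^\top$ lies in $K$, and is zero outside an event of probability $m/G$. So the columns of $W(U)$ lie in $\mu^{-1}K$.
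- $W(UQ)=W(U)Q$ for every relabelling $Q$, since $Q\Pi$ and $\Pi$ have the same law.
- $W$ is $2\eta^{-1/2}$-Lipschitz, since $\mathbb E\|Y\Pi S\|_F^2=m\|Y\|_F^2$ for every matrix $Y$.
- $U-W(U)=\frac{G}{m\mu}\mathbb E_{\Pi,S}[D(U\Pi S)\Pi^\top]$, since $\mathbb E[\Pi S\Pi^\top]=(m\mu/G)I$.

For Haar $U$, the matrix $U\Pi S$ is standard Gaussian. Jensen's inequality and Lemma 3 give $\mathbb E\|U-W(U)\|\le2\chi(\delta)/\eta$. Choose $\delta$ to make this at most $\eta/4$. Then $\Omega=\{U:\|U-W(U)\|\le\eta\}$ has probability at least $3/4$.

**Step 3: normalising the factors.** On $\Omega$, put $y_k=W(U)^{-\top}e_k$ and $f_k=\|(A-I)^{1/2}y_k\|$. Since $\|W^{-1}\|\le2$, we have $\sum_kf_k^2\le4\eta^2G$, and each $f_k$ is $8\sqrt{\theta/\eta}$-Lipschitz. As $\theta\le\log G$, Lemma 1 gives, for large $G$, a $U\in\Omega$ with $f_k\le5\eta$ for all $k$. For this $U$,
$$\ell_k:=\|A^{1/2}y_k\|=(\|y_k\|^2+f_k^2)^{1/2}=1+O(\eta).$$
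Take $t_k=A^{1/2}y_k/\ell_k$. The identity $v_j=A^{1/2}W^{-\top}W^\top A^{-1/2}v_j$ shows that
$$|\gamma_{jk}|=\ell_k\,|\langle We_k,A^{-1/2}v_j\rangle|\le\ell_kR/\mu.$$
The Gram matrix is $W^{-1}AW^{-\top}$, multiplied on both sides by $\operatorname{diag}(1/\ell_k)$. Its eigenvalues lie in $[1-O(\eta),(1+O(\eta))\theta]$. ∎

### A.3 Proof of Proposition 2

The pair constraints couple all the columns, so the preceding argument does not apply. We work directly on $SO(G)$, where we need a tail bound with the exact Gaussian constant.

**Lemma 4.** *For each $\eta>0$ there is $c_\eta>0$ such that, if $G\ge1/c_\eta$, $\|Y\|_F\le1$ and $0\le x\le c_\eta G$, then*
$$\mathbb P\{\sqrt G\,\langle Y,U\rangle>(1+\eta)x\}\le3e^{-x^2/2}.$$

*Proof.* By invariance, we may assume that $Y$ is diagonal, with entries $|y_1|\ge\dots\ge|y_G|$. Fix a small $\nu>0$ and let $m=\lceil\nu G\rceil$.

For $i<G$, column $i$ of $U$ is conditionally uniform on the unit sphere orthogonal to the earlier columns. Hence
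$$\mathbb E[e^{tU_{ii}}\mid\text{earlier columns}]\le e^{t^2\sigma_i^2/2},\qquad\sigma_i^2=\frac{1}{G-i+1}\sum_{l\ge i}U_{il}^2,$$
and $\sigma_i^2$ is determined by the earlier columns. Put $V=\sum_{i\le G-m}y_i^2\sigma_i^2$. The exponential supermartingale gives, for every $v>0$,
$$\mathbb P\Big\{\sum_{i\le G-m}y_iU_{ii}>x\sqrt v,\ V\le v\Big\}\le e^{-x^2/2}. \tag{5}$$

The terms of $V$ with $i\le m$ sum to at most $\sum_{i\le m}y_i^2/(G-m)$. Let $V'$ be the sum of the others. Then $\mathbb EV'=\sum_{m<i\le G-m}y_i^2/G$. Also, $\sqrt{V'}$ is $(1/m)$-Lipschitz in $U$, because $y_i^2\le1/m$ and $G-i+1\ge m$ in this range. By (4),
$$\sqrt{V'}\le\sqrt{\mathbb EV'}+\nu/\sqrt G$$
except with probability $e^{-c\nu^4G^2}$. This probability is at most $e^{-x^2/2}$ if $c_\eta$ is small. Outside that event, $V\le(1+O(\nu))/G$, and we use this value as $v$ in (5).

The last $m$ entries satisfy $\sum y_i^2\le m/G$. By permutation symmetry, we may expose their columns first. The same supermartingale shows that their contribution exceeds $x\sqrt{m/(G(G-m))}$ with probability at most $e^{-x^2/2}$.

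Altogether, $\sqrt G\langle Y,U\rangle\le(1+O(\sqrt\nu))x$ outside three events, each of probability at most $e^{-x^2/2}$. Choose $\nu$ small. ∎

We prove the proposition for $\eta\le1$, again with $O(\eta)$ in place of $\eta$. All $o(1)$ terms are as $G\to\infty$, with $\eta$ and $\alpha$ fixed.

**Step 1: a Haar matrix is close to the constraint set.** This step uses Maurey's empirical method (Pisier, 1981; see also Carl and Pajor, 1988).

Let $\mathcal Y$ be the family of matrices $v_j(\pm e_k\pm e_l)^\top/\sqrt2$, with $k<l$. It has at most $2JG^2$ members, each of Frobenius norm at most one. Put
$$p=\lceil G^2/\log^2G\rceil,\qquad\beta=(1+\eta)\sqrt{2(1+2\eta)(\log J)/G}.$$
For large $G$, the number of sums of $p$ members of $\mathcal Y$, with repetition, is at most $(e(2JG^2+p)/p)^p\le J^{(1+\eta)p}$. Apply Lemma 4 with $x^2=2(1+2\eta)p\log J=o(G^2)$. With probability tending to one, every such sum $Y$ satisfies
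$$\langle Y,U\rangle\le\beta\sqrt p\,\|Y\|_F.$$

Let $Y_0$ be a convex combination of members of $\mathcal Y$. Let $Y$ be the sum of $p$ independent draws with the corresponding weights. Then $\mathbb EY=pY_0$ and $\mathbb E\|Y\|_F\le p\|Y_0\|_F+\sqrt p$. On the event above, it follows that
$$\langle Y_0,U\rangle\le\beta+\beta\sqrt p\,\|Y_0\|_F. \tag{6}$$

Let $W_1=W_1(U)$ be the point nearest to $U$ in the polyhedron
$$\{W:\langle Y,W\rangle\le\beta\text{ for all }Y\in\mathcal Y\}.$$
If $W_1\ne U$, then $U-W_1$ is a positive multiple of a convex combination $Y_0$ of active constraints, so $\langle Y_0,W_1\rangle=\beta$. Subtracting this from (6) gives $\|U-W_1\|_F\le\beta\sqrt p$. Thus $\Omega=\{U:\|U-W_1\|_F\le\beta\sqrt p\}$ has probability tending to one, and $\beta^2p=o(G)$.

**Step 2: controlling every column.** Write $W_1=OS$, with $O$ orthogonal and $S=(W_1^\top W_1)^{1/2}$. Since $O$ is an orthogonal matrix nearest to $W_1$, we have $\|S-I\|_F\le\|U-W_1\|_F$.

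Projection onto a convex set is 1-Lipschitz, and $W\mapsto(W^\top W)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm (Araki and Yamagami, 1981). The polyhedron is invariant under relabellings. We may therefore apply Lemma 1 to $f_k=\|(S-I)e_k\|$. It gives a $U$ for which
$$\delta:=\max_k\|(S-I)e_k\|=o(1).$$
Fix this $U$.

**Step 3: restoring invertibility.** The matrix $W_1$ may still be singular. At most $4\delta^2G=o(G)$ eigenvalues of $S$ lie outside $[1/2,3/2]$. Let $P$ project onto the eigenspaces with eigenvalues inside this interval. Let the $d$ columns of $N$ be an orthonormal basis of the eigenspaces with eigenvalues below $1/2$. Then $\|N^\top e_k\|\le2\delta$.

Let $Z$ be a $G\times d$ matrix of independent normal entries with mean zero and variance $1/G$. Put
$$H=ZN^\top-NZ^\top,\qquad T=S+\eta H,\qquad W=OT=W_1+\eta OH.$$
If $d=0$, take $H=0$. Each $v_j^\top OHe_k$ is a centred normal variable with standard deviation at most $2/\sqrt G$. Gaussian tail bounds and the usual bounds on extreme singular values (Davidson and Szarek, 2001, Theorem II.13) allow us to fix $Z$ such that
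$$\|Z\|\le2,\qquad\|PZa\|\ge\|a\|/2\ \text{ for all }a,\qquad\max_k\|Z^\top e_k\|=o(1),$$
$$\max_{j,k}|v_j^\top OHe_k|\le5\sqrt{(\log J)/G}. \tag{7}$$

We claim that $\|T^{-1}\|\le100/\eta^2$. Suppose that a unit vector $x$ has $\|Tx\|\le\eta^2/100$. Since $H$ is skew-symmetric, $x^\top Sx=x^\top Tx\le\eta^2/100$. Hence $\|x-NN^\top x\|\le\eta/7$ and $\|N^\top x\|\ge0.98$. Since $PN=0$,
$$\|PTx\|=\|SPx+\eta PZN^\top x\|\ge0.49\eta-\tfrac32\cdot\tfrac\eta7>\eta^2/100.$$
This contradiction proves the claim.

Next, uniformly in $k$,
$$\|T^\top e_k-e_k\|\le\delta+\eta\big(4\delta+\|Z^\top e_k\|\big)=o(1).$$
By the claim, $\|T^{-\top}e_k-e_k\|=o(1)$. So $y_k=W^{-\top}e_k$ has norm $1+o(1)$.

Take $t_k=y_k/\|y_k\|$. Then $\gamma_{jk}=\|y_k\|\,v_j^\top We_k$. Membership of $W_1$ in the polyhedron and (7) give
$$|\gamma_{jk}|+|\gamma_{jl}|\le(1+o(1))\Big(\sqrt2\,\beta+10\eta\sqrt{(\log J)/G}\Big)\le(2+O(\eta))\sqrt{(\log J)/G}.\qquad∎$$

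### A.4 Proof of Theorem 1

Put $r=J/G$ and $\ell=\min\{2\log r,\log J\}$. The assumptions imply that $G\to\infty$ and $\ell\to\infty$. Fix a small $\eta>0$.

**Upper bound.** There are three ranges.

- If $J\le G^2$, Proposition 1 with $\theta=\log G$ gives $G\epsilon^*\le(1+\eta)^2(2+o(1))\log r$.
- If $G^2<J\le G^{1/\eta}$, Proposition 2 gives $G\epsilon^*\le(1+\eta/2)^2\log J$.
- If $J>G^{1/\eta}$, inequality (2) gives $G\epsilon^*\le(1+3\eta)\log J$.

In each range, $G\epsilon^*\le(1+O(\eta)+o(1))\ell$.

**Lower bound.** Let $n=G+1$, and let $\xi_1,\dots,\xi_J$ be independent standard Gaussian vectors in $\mathbb R^n$. Take $v_j=\xi_j/\sqrt{(1+\eta)n}$. These rows are almost surely in general position. Since $\log J=o(G)$, they all have norm less than one with probability tending to one. Then $L$ defines some $\Sigma\in\mathcal F$, and (3) applies to all its representations.

Put
$$x^2=(1-\eta)\ell,\qquad q=\mathbb P\{|N(0,1)|\ge x\},\qquad m=\min\{G,\lceil1/q\rceil\}.$$
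For large $\ell$, we have $q\ge e^{\eta\ell/4}e^{-\ell/2}$. Since $e^{-\ell/2}=\max\{1/r,J^{-1/2}\}$ and $\ell\ge\log r$, it follows that
$$\min\{rq,\ Jq^2\}\ge r^{\eta/4}. \tag{8}$$

For vectors $w_k$ as in (3), consider the set
$$A_w=\{z\in\mathbb R^n:|\langle z,w_k\rangle|\ge x\text{ for at least two }k\le m\}.$$
For a standard Gaussian $\xi$, the vector $(\langle\xi,w_k\rangle)_{k\le G}$ has precision matrix $\Phi_0$, which has unit diagonal. Given the other coordinates, each coordinate is thus normal with variance one. Its absolute value is at least $x$ with conditional probability at least $q$. The number of such coordinates among the first $m$ therefore dominates a binomial variable with parameters $m$ and $q$. Hence, for every admissible $w$,
$$\mathbb P(\xi\in A_w)\ge\binom m2q^2(1-q)^{m-2}\ge p:=m^2q^2/16.$$

Each $A_w$ is determined by $2m$ half-spaces. By Sauer's lemma, the number $\mathcal N$ of traces of these sets on any $2J$ points satisfies
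$$\log\mathcal N\le2m(n+1)\log\frac{2eJ}{n+1}\le CmG\log r.$$
We use the following form of the $\varepsilon$-net theorem (Blumer et al., 1989). If $Jp\ge8$, the probability that some set in the class with measure at least $p$ contains none of the $J$ sample points is at most $2\mathcal N2^{-Jp/2}$. By (8),
$$\frac{Jp}{mG}=\frac{rmq^2}{16}\ge\frac{r^{\eta/4}}{16},$$
so this probability tends to zero.

With probability tending to one, every representation of $\Sigma$ therefore has a variable with two group loadings of absolute value at least $x/\sqrt{(1+\eta)n}$. Thus
$$\epsilon^*\ge\frac{(1-\eta)\ell}{(1+\eta)(G+1)}.$$
Letting $\eta\to0$ completes the proof. ∎

### A.5 Proof of Theorem 2

**Upper bound.** If $\tau<2$ or $G$ is bounded by an absolute constant, (2) suffices. Otherwise, apply Proposition 1 with $\eta=1/2$ and $\theta=\min\{2\tau/3,\log G\}$. The eigenvalues of $\Phi$ lie in $[1/2,3\theta/2]\subset[1/\tau,\tau]$, and
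$$\theta^{-1}\log J\le\log(J/G)+1+\tfrac32\tau^{-1}\log G.$$
Together with the bound $1/2$ in (2), this gives $\epsilon^*_\tau\le C\Delta$.

**Lower bound.** Let $n=G+1$. For a compact set $\mathcal W$ of $G$-tuples of vectors in $\mathbb R^n$, define
$$h(L)=\min_{w\in\mathcal W}\ \max_j\ \max_{k<l}|\langle v_j,w_k\rangle\langle v_j,w_l\rangle|.$$
We use two choices of $\mathcal W$: all tuples of unit vectors, and, for finite $\tau$, all tuples whose Gram matrix has eigenvalues in $[1/\tau,\tau]$. For either choice, (3) gives $\epsilon^*_\tau\ge h(L)$ when the rows are in general position in the open unit ball. By continuity, this holds for all rows in the closed unit ball. Unused rows can be set to zero.

Let $E$ be a subspace of dimension $d$, with orthogonal projection $P_E$. Its unit sphere has a $1/4$-net of at most $9^d$ points. On this net, the absolute value of any quadratic form attains at least half its maximum over the sphere. Hence, for all $x$ and $y$,
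$$\max_v|\langle v,x\rangle\langle v,y\rangle|\ge c\,\|P_Ex\|\,\|P_Ey\|. \tag{9}$$
If $d\le3$, at most $2d$ unit vectors suffice for (9). Indeed, in orthonormal coordinates, the vectors $e_i$ and $(e_i+e_j)/\sqrt2$ determine a quadratic form.

*First construction.* For $3\le d\le n$, split $\mathbb R^n$ into $m=\lceil n/d\rceil$ orthogonal subspaces of dimension at most $d$. Note that $m<G$. Take as rows a set satisfying (9) in each subspace.

Given unit vectors $w_1,\dots,w_G$, mark in each subspace one vector with the longest projection. Some $w_k$ is never marked. Its squared projection onto one of the subspaces is at least $1/m$, and so is that of the vector marked there. By (9), $h(L)\ge c/m\ge cd/(2n)$.

The choice $d=3$ needs at most $2n\le J$ rows. If $J\ge9^3n$, we may take $d=\min\{n,\lfloor\log_9(J/n)\rfloor\}$. Together, these give
$$\epsilon^*_\tau\ge c\min\{1,\ \log(J/G)/G\}. \tag{10}$$

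*Second construction.* Let $\tau<\infty$ and $d=\lfloor\log_9G\rfloor$. We may assume that $d\ge3$, since otherwise (10) already suffices. Take as rows a net in a single subspace $E$ of dimension $d$.

Given $w$ in the second class, remove a vector with the longest projection onto $E$. The other $G-1$ vectors span a subspace $E'$ of codimension two, and satisfy $\sum w_kw_k^\top\succeq\tau^{-1}P_{E'}$. Hence
$$\sum\|P_Ew_k\|^2\ge\tau^{-1}\dim(E\cap E')\ge d/(3\tau).$$
One of them has squared projection at least $d/(3\tau G)$, and so does the removed vector. By (9), $\epsilon^*_\tau\ge c\log G/(\tau G)$. Combining this with (10) proves the theorem. ∎

### A.6 Proof of Theorem 3

Let $f_0,\dots,f_G$ be the columns of $(\Phi^*)^{1/2}$. For $j\in\mathcal B_g^*$, put $v_j^*=a_jf_0+b_jf_g$, so that $\|v_j-v_j^*\|\le\rho$. Take $w_k$ as in (3), and define
$$\hat w_k=w_k/\|w_k\|,\qquad\alpha_k=\langle\hat w_k,f_0\rangle,\qquad\beta_{kg}=\langle\hat w_k,f_g\rangle,\qquad N_{kg}=(\alpha_k^2+\beta_{kg}^2)^{1/2}.$$
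Since $\|w_k\|\ge1$, we have $|\lambda_{j,k+1}|\ge|\langle v_j,\hat w_k\rangle|$. Moreover,
$$\alpha_k^2+\sum_g\beta_{kg}^2=\hat w_k^\top\Phi^*\hat w_k\ge\phi. \tag{11}$$

Fix $g$ and $k\ne l$. By the definition of $\kappa$, there is $j\in\mathcal B_g^*$ for which $x=|\langle v_j^*,\hat w_k\rangle|$ and $y=|\langle v_j^*,\hat w_l\rangle|$ satisfy $xy\ge\kappa N_{kg}N_{lg}$. Also $x\le N_{kg}$ and $y\le N_{lg}$. By (1),
$$\epsilon\ge(x-\rho)_+(y-\rho)_+\ge\kappa N_{kg}N_{lg}-\rho(N_{kg}+N_{lg}).$$
The smaller number $N$ among $N_{kg}$ and $N_{lg}$ therefore satisfies $\kappa N^2\le\epsilon+2\rho N$, which gives $N\le\zeta$. So for each $g$, at most one $k$ has $N_{kg}>\zeta$.

On the other hand, $G\zeta^2\le\phi/2$ and (11) show that each $k$ has $N_{kg}>\zeta$ for some $g$. This relation is thus a bijection between factors and groups. Relabel the factors so that it is the identity.

Now $N_{gg'}\le\zeta$ for all $g'\ne g$. Hence $|\alpha_g|\le\zeta$, and (11) gives
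$$\beta_{gg}^2\ge\phi-(G-1)\zeta^2\ge\phi/2.$$
Taking orthogonal $x$ and $y$ in the definition of $\kappa$ shows that $\kappa\le1/2$. So $\rho\le\zeta/4$ and $\epsilon\le\zeta^2/2\le b^2\phi/32$. For $j\in\mathcal B_g^*$,
$$|\lambda_{j,g+1}|\ge b\sqrt{\phi/2}-\zeta-\rho\ge b\sqrt\phi\,\big(2^{-1/2}-5/16\big)\ge b\sqrt\phi/3.$$
By (1), every other group loading of variable $j$ has absolute value at most $3\epsilon/(b\sqrt\phi)\le3b\sqrt\phi/32$. ∎
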